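# Communication-Efficient Zeroth-Order Federated Min–Max Learning: An Interior-Point Round Bound for Every Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeroth-order federated learning tries to save communication by combining local function-value queries with an adaptive update. We study how far this design can go for convex–concave min–max problems and, more generally, monotone variational inequalities. We assume nothing about smoothness, conditioning or client similarity. In dimension $d$, the known high-accuracy methods for this class are cutting-plane methods, which take $O(d\log(1/\epsilon))$ rounds. Interior-point methods do not apply, because a black-box monotone operator supplies no objective from which to build a barrier. We give an algorithm, ZO-BalFL, that needs no barrier and takes $O(\sqrt{md}\,\log(md/\epsilon))$ rounds with $m$ clients. Each client makes polynomially many queries per round, and for min–max problems function values suffice. A client represents its operator as a nonexpansive map and changes coordinates so that the Gaussian mean and the Gaussian-smoothed Jacobian of this map stay near zero. A lower bound shows that, for every fixed $m\ge2$, the number of rounds is optimal at high accuracy up to logarithmic factors.

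**Keywords:** black-box optimization; communication complexity; federated learning; interior-point methods; monotone operators

**MSC:** 68W40; 90C33; 47H05

## 1. Introduction

Federated learning (FL) trains a model on data that stay with the clients, and its main cost is the number of communication rounds [1]. In applications such as black-box attacks, clients can evaluate their losses but cannot differentiate them. For this setting, Xie et al. [2] proposed ZO-AdaFL, in which clients take many zeroth-order steps and the central server (CS) adapts its update using moment estimates. Their guarantee is convergence to a neighborhood whose size depends on smoothness and heterogeneity. Their design raises a basic question: how few rounds can local queries and adaptivity achieve when neither quantity is controlled?

A black-box attack becomes a game as soon as the model owner responds to it. We therefore study the question for monotone variational inequalities (VIs), which include convex minimization, convex–concave min–max problems and monotone games. Two general bounds are available for this class. Splitting methods take $O(1/\epsilon)$ rounds [3,4], and cutting-plane methods take $O(d\log(1/\epsilon))$ rounds [5].

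For minimization, interior-point methods replace the dimension by its square root, because every convex set has a self-concordant barrier [6,7]. The black-box implementations of this idea sample from a density $e^{-f}$. An operator that is not a gradient has no such density. Interior-point methods for VIs consequently impose smoothness conditions or need an explicit convex reformulation.

This paper shows that the square-root law needs neither. The main contributions are as follows:

- We propose zeroth-order balanced federated learning (ZO-BalFL), a path-following method with no barrier, objective or derivative. It adapts a linear change of primal–dual coordinates at each client.
- We prove that it solves every bounded monotone VI in $O(\sqrt{md}\log(md/\epsilon))$ rounds. To our knowledge, this is the first bound for general black-box monotone operators with logarithmic dependence on $1/\epsilon$ and square-root dependence on $d$. For min–max problems it holds with function values alone, including noisy ones.
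- To show that the exponent $1/2$ cannot be improved, we include a lower bound for all randomized algorithms with polynomially many local queries.

Section 2 reviews related work. Section 3 gives the problem and the algorithm, and Section 4 analyzes convergence. Section 5 treats optimality, and Section 6 concludes. Table 1 lists the notation.

**Table 1.** Notation.

| Notation | Definition |
|---|---|
| $m,\ d,\ n=md$ | Number of clients, dimension and stacked dimension |
| $T,\ K$ | Number of rounds, and number of queries per client per round |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_{\rm op}$ | Euclidean, Frobenius and operator norms |
| $g$ | A standard Gaussian vector |
| $\lVert e\rVert$ | $(\mathbb E\lvert e(g)\rvert^2)^{1/2}$ for a vector-valued function $e$ |
| $E_i,\ R_i,\ \tau$ | Frame of client $i$, its response map, and the smoothing scale |

All constants hidden in $O(\cdot)$ are absolute.

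## 2. Related Work

### 2.1. Federated and Zeroth-Order Optimization

FedZO [8] and ZO-AdaFL [2] use random-direction gradient estimators [9] within FedAvg and FedAdam [10]. Dbouk et al. [11] argue that coordinate-wise adaptivity helps such estimators little in high dimension. Our adaptivity is full-matrix and uses many queries per round.

Rates for distributed saddle problems and federated VIs are given in [12–14]. They depend on Lipschitz, strong-monotonicity or similarity constants. Dimension-dependent communication bounds for convex minimization and linear programming appear in [15].

### 2.2. Interior-Point Methods

For minimization, an $O(\sqrt{md}\log(md/\epsilon))$ round bound can be assembled from Lagrangian decomposition [16], the entropic barrier [7] and annealed sampling [17]. The new content of Theorem 1 concerns operators that are not gradients.

Existing path-following methods for such operators require compatibility with a barrier ([6], Chapter 7) or a scaled Lipschitz condition [18]. Fitzpatrick functions [19] turn a monotone inclusion into a convex program. However, evaluating one is a nonconcave global maximization over the graph of the operator, which a black-box oracle does not provide.

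### 2.3. Splitting and Moment Matching

Minty [20] identified monotone operators with nonexpansive maps. This correspondence underlies Peaceman–Rachford splitting [3] and FedSplit [21]. Smoothing such a map by convolution is classical for complementarity constraints [22].

Our balance condition is a matrix form of the divergence-free condition in orthogonal and vector approximate message passing [23,24], and it is related to expectation propagation [25]. We also use the improved Gaussian Poincaré inequality for functions with no linear part, as in [26]. What we add is the worst-case contraction in Lemma 2 and the algorithm built on it.

## 3. Zeroth-Order Balanced Federated Optimization

### 3.1. Problem Formulation

Let $\mathcal X$ be a known nonempty closed convex subset of the unit ball of $\mathbb R^d$. Client $i$ holds a monotone set-valued operator $F_i$. Monotonicity means that $\langle q-q',y-y'\rangle\ge0$ whenever $q\in F_i(y)$ and $q'\in F_i(y')$. With $F=\frac1m\sum_iF_i$, the goal is a point $\hat x\in\mathcal X$ satisfying

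$$\operatorname{Gap}(\hat x):=\sup_{u\in\mathcal X,\ q\in F(u)}\langle q,\hat x-u\rangle\le\epsilon. \tag{1}$$

The main example is

$$\min_{y\in\mathcal Y}\ \max_{z\in\mathcal Z}\ \frac1m\sum_{i=1}^m f_i(y,z), \tag{2}$$

where each $f_i$ is convex–concave, $\mathcal X=\mathcal Y\times\mathcal Z$ and $F_i=\partial_yf_i\times\partial_z(-f_i)$.

In each round, every client makes at most $K$ adaptive queries to its own oracle and then exchanges messages with the CS. An *operator query* at $y$ returns an element of $F_i(y)$. Function-value queries are described in Assumption 2.

### 3.2. ZO-BalFL Algorithm

Set $\mu=\epsilon/4$ and

$$B_i=F_i+2\,\partial\operatorname{dist}(\cdot,\mathcal X)+\mu I. \tag{3}$$

These operators are maximal monotone under Assumption 1 below, since they are sums of everywhere-defined maximal monotone operators [27].

A *frame* is a $2d\times2d$ matrix

$$E=\begin{pmatrix}U&U'\\W&W'\end{pmatrix}\quad\text{with}\quad\langle U\alpha+U'\beta,\ W\alpha+W'\beta\rangle=|\alpha|^2-|\beta|^2\quad\text{for all }\alpha,\beta\in\mathbb R^d. \tag{4}$$

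Equation (4) implies that $E$, $U$ and $U'$ are invertible. It also implies that $M=WU^{-1}$ and $M'=-W'U'^{-1}$ have positive definite symmetric parts.

The state of the algorithm consists of a global model $x$, dual vectors $p_i$ with $\sum_ip_i=0$, frames $E_i$ and a scale $\tau>0$. Client $i$ uses the coordinates

$$(y,p)=(x,p_i)+\tau E_i(\alpha,\beta). \tag{5}$$

By (4), a set of pairs $(y,p)$ is monotone exactly when $\beta$ is a 1-Lipschitz function of $\alpha$ on it. By Kirszbraun's theorem, such a function extends to a 1-Lipschitz function on $\mathbb R^d$. Since $B_i$ is maximal, its graph is therefore $\{\beta=R_i(\alpha)\}$ for a 1-Lipschitz map $R_i:\mathbb R^d\to\mathbb R^d$, which we call the *response map*.

Evaluating $R_i$ is a local proximal problem. Put $(y_0,p_0)=(x,p_i)+\tau E_i(\alpha,0)$. Then

$$R_i(\alpha)=(\tau U_i')^{-1}(y^*-y_0),\qquad\text{where}\quad0\in B_i(y^*)-p_0+M_i'(y^*-y_0). \tag{6}$$

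For a square matrix $C$ with $\|C\|_{\rm op}<1$, define the hyperbolic rotation

$$H(C)=\begin{pmatrix}D&C^\top D'\\CD&D'\end{pmatrix},\qquad D=(I-C^\top C)^{-1/2},\quad D'=(I-CC^\top)^{-1/2}. \tag{7}$$

It preserves $|\alpha|^2-|\beta|^2$ and has inverse $H(-C)$. Hence $EH(C)$ is a frame whenever $E$ is.

Each round of Algorithm 1 has four parts.

**Local Moment Estimation:** Client $i$ evaluates $R_i$ at $N$ independent Gaussian vectors. It forms the sample means $\hat a_i$ of $R_i(g)$ and $C_i$ of $R_i(g)g^\top$. The matrix $C_i$ is the usual zeroth-order estimator of the smoothed Jacobian of $R_i$.

**Local Model Uploading:** With $(\bar y_i,\bar p_i)=(x,p_i)+\tau E_i(0,\hat a_i)$, the client uploads $M_i$ and $M_i\bar y_i-\bar p_i$. These describe the affine model $y\mapsto\bar p_i+M_i(y-\bar y_i)$ of $B_i$.

**Global Model Update:** The CS broadcasts the zero of the sum of these models,

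$$x^+=\Big(\sum_iM_i\Big)^{-1}\sum_i(M_i\bar y_i-\bar p_i). \tag{8}$$

**Frame Update:** Each client sets

$$p_i^+=\bar p_i+M_i(x^+-\bar y_i),\qquad E_i^+=E_iH(C_i),\qquad\tau^+=(1-\delta)\tau. \tag{9}$$

Equation (8) ensures that $\sum_ip_i^+=0$.

---

**Algorithm 1** ZO-BalFL

**Require:** accuracy $\epsilon$, the constant $\rho$ of Lemma 2, and the sample size $N$ of Lemma 4.

1. Set $\delta=\rho^2/\sqrt{md}$ and $T=\lceil\delta^{-1}\ln(16\sqrt{md}/(\rho\epsilon))\rceil$.
2. Set $x=0$, $p_i=0$, $\tau^2=4m/(\mu\rho^2)$ and $E_i(\alpha,\beta)=\big((\alpha+\beta)/\sqrt\mu,\ \sqrt\mu(\alpha-\beta)\big)$.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Each client computes $\hat a_i$ and $C_i$, solving (6) approximately. Declare failure if $\|C_i\|_{\rm op}\ge1$.
5. &emsp;Each client uploads $M_i$ and $M_i\bar y_i-\bar p_i$.
6. &emsp;The CS broadcasts (8), and each client applies (9).
7. **end for**
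8. Output the projection $\hat x$ of $x$ onto $\mathcal X$.

---

## 4. Convergence Analysis

**Assumption 1** (Bounded monotone operators). *Each $F_i$ is maximal monotone. For every $y\in\mathbb R^d$, the set $F_i(y)$ is nonempty and lies in the unit ball.*

After rescaling, this holds for (2) whenever the $f_i$ are Lipschitz on $\mathbb R^d$ [28]. The next assumption is needed only for function-value access.

**Assumption 2** (Function values). *For each coordinate $l$, client $i$ can evaluate a continuous function $f_{i,l}$ that is convex in $y_l$. Every $q\in F_i(y)$ satisfies $q_l\in\partial_{y_l}f_{i,l}(y)$.*

For (2), take $f_{i,l}=\pm f_i$. In a game, $f_{i,l}$ is client $i$'s cost for the player who controls coordinate $l$.

Stack the response maps into one 1-Lipschitz map $R=(R_1,\dots,R_m)$ on $\mathbb R^n$. For any 1-Lipschitz $R:\mathbb R^n\to\mathbb R^n$, write

$$R(g)=a+Jg+w(g),\qquad a=\mathbb E R(g),\qquad J=\mathbb E[R(g)g^\top], \tag{10}$$

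and define its *imbalance* by

$$V(R)=\tfrac32|a|^2+\|J\|_F^2.$$

For the stacked map, $J$ is block diagonal. The algorithm estimates $a$ by $\hat a=(\hat a_i)_i$ and $J$ by $C=\operatorname{diag}(C_i)$. We need the estimates to satisfy

$$|\hat a-a|\le\rho^2,\qquad\|C-J\|_F\le\rho^2. \tag{11}$$

**Lemma 1.** *In (10), $\mathbb E[w(g)w(g)^\top]\preceq\frac12I$. Moreover, $|\mathbb E R(b+g)-a-Jb|\le|b|^2$ for $|b|\le1$.*

**Proof.** See Appendix A. $\square$

The next lemma is the core of the analysis.

**Lemma 2.** *There is an absolute constant $\rho\in(0,1/100]$ with the following property. Let $R,R^+:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, with $V(R)\le\rho^2$. Let $\hat a$ and $C$ satisfy (11), let $b\in\mathbb R^n$ satisfy $|b|=|\hat a|$, and let $0\le\delta\le\rho^2/\sqrt n$. Suppose that the map*

$$(\alpha^+,\beta^+)\mapsto(b,\hat a)+(1-\delta)H(C)(\alpha^+,\beta^+) \tag{12}$$

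*sends the graph of $R^+$ onto the graph of $R$. Then $V(R^+)\le\rho^2$.*

**Proof.** See Appendix B. $\square$

**Lemma 3.** *If a state of the algorithm has $V(R)\le\rho^2$, then the projection $\hat x$ of $x$ onto $\mathcal X$ satisfies $\operatorname{Gap}(\hat x)\le8d\tau^2+2\mu$.*

**Proof.** See Appendix C. $\square$

**Lemma 4.** *There is a sample size $N=O(md^2T)$ with the following property. Suppose that $V(R)\le\rho^2$ in the current round and all earlier rounds, and that (11) held in all earlier rounds. Then (11) can be achieved in the current round with probability at least $1-1/(10T)$.*

*Each client uses $O(Nd\log(md/\epsilon))$ operator queries. Under Assumption 2, each operator query can be replaced by $2d$ function values with arbitrary errors of size at most $(\epsilon/(md))^{c}$, where $c$ is an absolute constant.*

**Proof.** See Appendix D. $\square$

**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le1/2$. With probability at least $9/10$, ZO-BalFL outputs $\hat x\in\mathcal X$ with $\operatorname{Gap}(\hat x)\le\epsilon$ after*

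$$T=O\Big(\sqrt{md}\,\log\frac{md}{\epsilon}\Big) \tag{13}$$

*rounds. In each round, a client uploads $d^2+d$ numbers, downloads $d$ numbers and makes $O(md^3T\log(md/\epsilon))$ operator queries. Under Assumption 2, $O(md^4T\log(md/\epsilon))$ function values per round suffice instead.*

**Corollary 1.** *Under Assumption 1, problem (2) can be solved to duality gap $\epsilon$ with probability at least $9/10$ in $O(\sqrt{md}\log(md/\epsilon))$ rounds. Each client uses $\operatorname{poly}(m,d,\log(1/\epsilon))$ function values. If each value carries independent centered noise of variance at most one, the same number of rounds suffices, with $\operatorname{poly}(m,d,1/\epsilon)$ values and success probability at least $4/5$.*

**Proof of Theorem 1 and Corollary 1.** See Appendix E. $\square$

**Remark 1.** The square root has a simple source. Shrinking $\tau$ by the factor $1-\delta$ moves the Gaussian input by $\delta\sqrt n$ in $L^2$. The balancing step can absorb a disturbance of constant size, so $\delta$ can be of order $1/\sqrt n$.

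**Remark 2.** The bound (13) contains no smoothness, strong-monotonicity or dissimilarity constant. If the operators are bounded by $G$ and $\mathcal X$ has radius $r$, one replaces $\epsilon$ by $\epsilon/(Gr)$ inside the logarithm. For $m=2$, Theorem 1 gives a two-operator splitting method with $O(\sqrt d\log(d/\epsilon))$ parallel rounds of resolvent evaluations of the form (6).

## 5. Optimality of the Round Complexity

The following bound holds already for convex minimization. It allows messages of unlimited size, and any oracle whose answer depends only on the function in an arbitrarily small neighborhood of the query.

**Theorem 2.** *Let $m,d\ge2$, $K\ge1$ and $\epsilon\le d^{-30}$. Put*

$$S=\Big\lfloor\frac{\ln(1/\epsilon)}{30\ln d}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac{d}{33\ln(8mKdS)}}\Big\rfloor,$$

*and suppose that $k\ge2$. Let $\mathcal X$ be the unit ball. Consider a randomized algorithm that makes $K$ queries per client per round. Suppose that it attains (1) with probability at least $9/10$ whenever $F_i=\partial f_i$ for convex 1-Lipschitz functions $f_i$. Then it uses more than $(k-1)S$ rounds.*

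**Proof.** See Appendix F. $\square$

The proof uses an alternating chain as in [29] and hidden random directions as in [30]. A $\sqrt d$ barrier for parallel algorithms without local steps was found in [31].

For fixed $m\ge2$ and sufficiently large polynomial $K$, Theorems 1 and 2 determine the high-accuracy round complexity of federated monotone VIs. It is $\sqrt d\,\log(1/\epsilon)$, up to factors polynomial in $\log d$ and $\log\log(1/\epsilon)$.

## 6. Conclusions and Future Work

Local zeroth-order queries and full-matrix adaptivity give the interior-point round bound for every bounded monotone problem. For a fixed number of clients, black-box min–max problems therefore need essentially no more rounds than black-box minimization.

Three limitations remain. The lower bound does not show that the factor $\sqrt m$ is necessary, and (13) improves on cutting planes only when $m$ is smaller than $d$. The local query count is polynomial but large, and we report no experiments. Finally, the analysis uses monotonicity, so it does not cover the general nonconvex losses of [2].

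## Appendix A

**Proof of Lemma 1.** Fix a unit vector $v$. The function $\phi=\langle v,R\rangle$ is 1-Lipschitz. Let $\phi_j$ be its Hermite component of degree $j$. Then

$$\sum_jj\,\mathbb E\phi_j^2=\mathbb E|\nabla\phi|^2\le1.$$

Since $\langle v,w\rangle=\sum_{j\ge2}\phi_j$, we obtain $\mathbb E\langle v,w\rangle^2\le1/2$.

Next, $w$ is orthogonal to all affine functions. Hence

$$\mathbb ER(b+g)-a-Jb=\mathbb Ew(b+g)=\mathbb E[w(g)Z],\qquad Z=e^{\langle b,g\rangle-|b|^2/2}-1-\langle b,g\rangle.$$

For $|b|\le1$, we have $\mathbb EZ^2=e^{|b|^2}-1-|b|^2\le|b|^4$. Applying the Cauchy–Schwarz inequality in each direction $v$ completes the proof. $\square$

## Appendix B

**Proof of Lemma 2.** Put $s=1-\delta$, and let $D,D'$ be as in (7). The hypotheses give $|b|\le2\rho$ and $\|C\|_F\le2\rho$. For functions of $g$, the symbol $O(\cdot)$ refers to the norm $\|\cdot\|$. Its constants do not depend on $n$ or $\rho$.

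The map (12) sends $(g,R^+(g))$ to a point $(\alpha,R(\alpha))$, where

$$\alpha-b=s\big(Dg+C^\top D'R^+(g)\big),\qquad R(\alpha)-\hat a=s\big(CDg+D'R^+(g)\big).$$

Eliminating one term at a time gives

$$\alpha-b-C^\top(R(\alpha)-\hat a)=sD^{-1}g, \tag{A1}$$

$$R(\alpha)-\hat a-C(\alpha-b)=sD'^{-1}R^+(g). \tag{A2}$$

Let $e=\alpha-g$ and $\Delta=R(\alpha)-R(g)$. Both are Lipschitz functions of $g$, hence square integrable, and $|\Delta|\le|e|$ pointwise.

*The displacement of the input.* By (10) and (A1),

$$e=b+C^\top w+(sD^{-1}-I)g+C^\top(a-\hat a+Jg+\Delta). \tag{A3}$$

Lemma 1 gives $\|C^\top w\|^2\le\frac12\|C\|_F^2$. Since $0\preceq I-D^{-1}\preceq C^\top C$,

$$\|(sD^{-1}-I)g\|=\|sD^{-1}-I\|_F\le\delta\sqrt n+\|C\|_F^2=O(\rho^2).$$

Thus (A3) yields $\|e\|\le O(\rho)+2\rho\|e\|$, and so $\|\Delta\|\le\|e\|=O(\rho)$. Substituting this back into (A3) gives $e=b+C^\top w+O(\rho^2)$. Using $\mathbb Ew=0$, $|b|=|\hat a|$ and (11), we obtain

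$$\|e\|^2\le|a|^2+\tfrac12\|J\|_F^2+O(\rho^3),\qquad\|e-b\|\le\tfrac1{\sqrt2}\|J\|_F+O(\rho^2). \tag{A4}$$

*The new moments.* By (10) and (A2),

$$sD'^{-1}R^+(g)=(a-\hat a)+(J-C)g+w+\Delta-C(e-b)=w+\Delta+O(\rho^2).$$

Let $\Pi$ be the orthogonal projection in $L^2$ onto affine functions of $g$. It annihilates $w$ and commutes with constant matrices. Also, $\|s^{-1}D'-I\|_{\rm op}=O(\rho^2)$. The moments $a^+,J^+$ of $R^+$ therefore satisfy

$$a^++J^+g=\Pi\Delta+O(\rho^2). \tag{A5}$$

Taking norms and using $\|\Pi\Delta\|\le\|e\|$ gives

$$|a^+|^2+\|J^+\|_F^2\le|a|^2+\tfrac12\|J\|_F^2+O(\rho^3). \tag{A6}$$

*The new mean.* By (A5), $a^+=\mathbb E\Delta+O(\rho^2)$. We split

$$\mathbb E\Delta=\mathbb E[R(g+b)-R(g)]+\mathbb E[R(g+e)-R(g+b)].$$

By Lemma 1, the first term has norm at most $|Jb|+|b|^2=O(\rho^2)$. The second has norm at most $\|e-b\|$. Hence (A4) gives

$$|a^+|^2\le\tfrac12\|J\|_F^2+O(\rho^3). \tag{A7}$$

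Adding half of (A7) to (A6) yields

$$V(R^+)\le|a|^2+\tfrac34\|J\|_F^2+O(\rho^3)\le\tfrac34V(R)+O(\rho^3).$$

This is at most $\rho^2$ when $\rho$ is a sufficiently small absolute constant. $\square$

## Appendix C

**Proof of Lemma 3.** We first show that

$$|R(\alpha)|^2\le|\alpha|^2+2n\qquad\text{for all }\alpha\in\mathbb R^n. \tag{A8}$$

Let $t=1/4$, and let $b$ have length $t$ and the direction of $\alpha$ (any direction if $\alpha=0$). Lemma 1 gives

$$|\mathbb ER(b+g)|\le\rho+\rho t+t^2\le t/2.$$

Since $R$ is 1-Lipschitz,

$$|R(\alpha)-\mathbb ER(b+g)|\le\zeta:=\sqrt{(|\alpha|-t)^2+n}\le|\alpha|+t+\sqrt n.$$

Therefore

$$|R(\alpha)|^2\le\zeta^2+t\zeta+\tfrac14t^2\le|\alpha|^2+n+t\sqrt n+\tfrac94t^2,$$

which proves (A8).

Now take any $u\in\mathbb R^d$ and any $q_i\in B_i(u)$. Let $(\alpha,R(\alpha))$ be the stacked coordinates of the points $(u,q_i)$. By (4), (5) and (A8),

$$\sum_i\langle u-x,q_i-p_i\rangle=\tau^2\big(|\alpha|^2-|R(\alpha)|^2\big)\ge-2md\tau^2.$$

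Since $\sum_ip_i=0$, this gives

$$\Big\langle\frac1m\sum_iq_i,\ x-u\Big\rangle\le\kappa:=2d\tau^2. \tag{A9}$$

If $x\ne\hat x$, apply (A9) at $u=\hat x$, using the subgradient $(x-\hat x)/|x-\hat x|$ of the distance function. This gives $(1-\mu)|x-\hat x|\le\kappa$. Thus $|x-\hat x|\le2\kappa$ in all cases.

For $u\in\mathcal X$ and $q\in F(u)$, apply (A9) using the subgradient $0$ of the distance function. Then

$$\langle q,\hat x-u\rangle=\langle q+\mu u,x-u\rangle+\langle q+\mu u,\hat x-x\rangle-\mu\langle u,\hat x-u\rangle\le\kappa+3\kappa+2\mu.\qquad\square$$

## Appendix D

**Proof of Lemma 4.** Call a quantity *tame* if its norm is at most $(md/\epsilon)^{O(1)}$. The numbers $T$, $N$, $\tau$ and $1/\tau$ are tame throughout the run.

*The state is tame.* Fix a client, and let $(y,p)$ be the point (5) with coordinates $(g,R_i(g))$. Put $Y=\mathbb E[yg^\top]/\tau$ and $P=\mathbb E[pg^\top]/\tau$. Let $J_i$ be the client's block of $J$.

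For a unit vector $v$, we have $(Yv,Pv)=E_i(v,J_iv)$, so $\langle Yv,Pv\rangle\le1$ by (4). Since $|p-\mu y|\le3$ by (3), we also have $|Pv-\mu Yv|\le3/\tau$. Hence

$$\mu|Yv|^2\le1+3|Yv|/\tau,$$

so $Y$ and $P$ are tame. The first block column of the frame $E_iH(J_i)$ is therefore tame.

For any frame $E$, Equation (4) says that $E^\top\Omega E=\operatorname{diag}(I,-I)$, where $\Omega=\frac12\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Thus $E\operatorname{diag}(I,-I)E^\top=\Omega^{-1}$, which has trace zero. So the two block columns of a frame have equal Frobenius norms. It follows that $E_iH(J_i)$ is tame, and hence so is $E_i$.

Equation (4) also gives $\|U_i'^{-1}\|_{\rm op}\le\|W_i'\|_{\rm op}$, so $U_i'^{-1}$ and $M_i'$ are tame. Finally, each earlier round changed $(x,p_i)$ by $\tau E_i(b_i,\hat a_i)$ with $|b|=|\hat a|\le2\rho$. This is the algebraic identity (A11) below. Hence $(x,p_i)$ is tame.

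*Sampling.* We have $|R_i(0)|\le|a|+\mathbb E|g|\le1+\sqrt d$, so $|R_i(g)|\le1+\sqrt d+|g|$. With exact evaluations, this gives

$$\mathbb E\big[|\hat a-a|^2+\|C-J\|_F^2\big]=O(md^2/N).$$

Take $N$ to be a sufficiently large multiple of $md^2T$. By Markov's inequality, with probability at least $1-1/(20T)$, both errors are at most $\rho^2/2$ and all the samples $g$ are tame. It then suffices to compute each solution $y^*$ of (6) to an error whose inverse is tame.

*Solving (6).* We use cutting planes with a certificate, as in [5]. The operator $G(y)=B_i(y)-p_0+M_i'(y-y_0)$ is $\mu$-strongly monotone. Its zero $y^*$ therefore lies in a ball $\mathcal B$ of tame radius $r\ge1$ about the origin. Choose a tame $L$ such that $G$ is bounded by $L-1$ on the ball of radius $r+1$.

Let $0<\xi\le1$. Suppose that, for each query $y\in\mathcal B$, we obtain a vector $\hat G$ within $\xi$ of an element of $G(y')$, where $|y'-y|\le\xi$. An operator query provides this with $y'=y$. Strong monotonicity gives

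$$\langle\hat G,y-y^*\rangle\ge\mu|y-y^*|^2-\eta,\qquad\eta=(L+6r)\xi. \tag{A10}$$

Starting from $\mathcal B$, query the centroid $y_j$ of the current body and keep the part where $\langle\hat G_j,y_j-u\rangle\ge0$. Stop if $\hat G_j=0$. By Grünbaum's theorem [32], each cut keeps at most a fraction $1-1/e$ of the volume.

Take $\xi$ small enough that $\theta=\eta/(2rL)<1/2$. If some $u\in\mathcal B$ had $\langle\hat G_j,y_j-u\rangle>\eta$ for all $j$, then $(1-\theta)u+\theta\mathcal B$ would survive every cut. Comparing volumes shows that this is impossible after $O(d\log(1/\theta))$ cuts.

The minimax theorem then gives convex weights $\omega_j$ such that $\sum_j\omega_j\langle\hat G_j,y_j-u\rangle\le\eta$ for all $u\in\mathcal B$. Finding them requires no further queries. Taking $u=y^*$ and using (A10), we obtain

$$\Big|\sum_j\omega_jy_j-y^*\Big|^2\le2\eta/\mu.$$

A tame value of $1/\xi$ therefore suffices, and each evaluation of $R_i$ costs $O(d\log(md/\epsilon))$ queries.

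*Function values.* We use finite differences at a random point, as in [33]. Draw $y'$ uniformly from $y+[-\sigma,\sigma]^d$, where $\sigma=\xi/\sqrt d$. With $\mathbf e_l$ the $l$-th coordinate vector, put

$$\hat q_l=\frac{f_{i,l}(y'+h\mathbf e_l)-f_{i,l}(y')}{h}.$$

Along coordinate $l$, the function $f_{i,l}$ is convex and 1-Lipschitz. Almost surely, every $q\in F_i(y')$ therefore satisfies

$$0\le\hat q_l-q_l\le\partial_lf_{i,l}(y'+h\mathbf e_l)-\partial_lf_{i,l}(y').$$

Integrating over $y'_l$ shows that the right side has mean at most $h/\sigma$. Hence $|\hat q-q|\le\xi/2$, except with probability $2dh/(\sigma\xi)$. Errors of size at most $h\xi/(4\sqrt d)$ in the function values add at most $\xi/2$. The other terms of $G(y')$ are known explicitly.

A tame value of $1/h$ makes the total failure probability of these estimates in the round at most $1/(20T)$. $\square$

## Appendix E

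**Proof of Theorem 1.** In the initial frame, $p-\mu y=-2\tau\sqrt\mu\,\beta$. Hence $|R_i|\le3/(2\tau\sqrt\mu)$, and Bessel's inequality gives

$$V(R)\le\tfrac32\|R\|^2\le\frac{27m}{8\tau^2\mu}\le\rho^2.$$

Consider one round, and put $b_i=(\tau U_i)^{-1}(x^+-\bar y_i)$. By (9) and (4),

$$(x^+,p_i^+)=(x,p_i)+\tau E_i(b_i,\hat a_i),\qquad\tau^2\big(|b|^2-|\hat a|^2\big)=\sum_i\langle x^+-x,\ p_i^+-p_i\rangle=0. \tag{A11}$$

The last equality holds because $\sum_ip_i=\sum_ip_i^+=0$. Thus $|b|=|\hat a|$, and the new and old coordinates of any point are related by (12).

By Lemmas 2 and 4 and induction, with probability at least $9/10$ we have $V(R)\le\rho^2$ after every round. The choice of $T$ makes the final scale satisfy $\tau^2\le\epsilon/(16d)$. Lemma 3 then gives $\operatorname{Gap}(\hat x)\le\epsilon$. The query counts follow from Lemma 4. $\square$

**Proof of Corollary 1.** First let $F=\partial f$, and suppose that $\operatorname{Gap}(\hat x)\le\epsilon'<1$. For $u\in\mathcal X$, put $u_s=\hat x+s(u-\hat x)$ with $s=\sqrt{\epsilon'}$, and take $q\in F(u_s)$. Then

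$$f(\hat x)-f(u)\le2s+\langle q,u_s-u\rangle=2s+\frac{1-s}{s}\langle q,\hat x-u_s\rangle\le3\sqrt{\epsilon'}. \tag{A12}$$

For (2), apply this argument to each block with the other block fixed. The duality gap is then at most $6\sqrt{\epsilon'}$, so we use Theorem 1 with $\epsilon'=(\epsilon/6)^2$.

With noise, average polynomially many evaluations at each point. By Chebyshev's inequality and a union bound, all the averages meet the tolerance of Lemma 4 with probability at least $9/10$. $\square$

## Appendix F

**Proof of Theorem 2.** The auxiliary symbols in this appendix are local to it. Use $k$ blocks $x_1,\dots,x_k$, each of dimension $n_0=\lceil32k\ln(8mKdS)\rceil$. Then $kn_0\le d$, and we ignore the remaining coordinates.

*One level.* Let $\gamma=1/(16k)$ and $r=\sqrt\gamma$. Draw independent uniform unit vectors $v_1,\dots,v_k\in\mathbb R^{n_0}$, and put $v=(v_1,\dots,v_k)$. Let

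$$Q_j=\{y:\ |y|\le r,\ |\langle v_j,y\rangle|\le\gamma\}.$$

Define the links

$$L_0=\{v_1\},\qquad L_j=\operatorname{conv}\big(\{(v_j,v_{j+1})\}\cup(Q_j\times Q_{j+1})\big)\quad(0<j<k),\qquad L_k=\operatorname{conv}(\{v_k\}\cup Q_k).$$

Link $j$ constrains those of the blocks $j$ and $j+1$ that exist. For $c\in\{0,1\}$, let $A_c$ be the product of the links of parity $c$, and let $h_c=\operatorname{dist}(\cdot,A_c)$. Both functions vanish at $v$.

Put $e_j=1-\langle v_j,x_j\rangle$ and $\omega_j=(1+4\gamma)^{-j}$, so that $\omega_j\ge2/3$ for $j\le k+1$. Let $\psi=\sum_{j=1}^k(-1)^j\omega_je_j$. With the convention $e_0=e_{k+1}=0$,

$$(-1)^c\psi=\sum_{j\equiv c\ (\mathrm{mod}\ 2)}(\omega_je_j-\omega_{j+1}e_{j+1}).$$

The term for $j=0$ vanishes on $L_0$. For $j\ge1$, write a point of $L_j$ as a convex combination with weight $1-t$ on the corresponding part of $v$. Its distance from that part is at most $2t$. Moreover, $e_j\ge t(1-\gamma)$ and $e_{j+1}\le t(1+\gamma)$, so its term in the sum is at least $t\gamma$.

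Hence $(-1)^c\psi\ge\frac\gamma2|x-v|$ on $A_c$. The difference of the two sides is $2\sqrt k$-Lipschitz. Therefore, for all $x$,

$$h_c(x)\ge\lambda_c(x)+\sigma|x-v|,\qquad\lambda_c=-\frac{(-1)^c\psi}{2\sqrt k},\qquad\sigma=\frac1{64k^{3/2}}. \tag{A13}$$

The affine functions $\lambda_c$ are $\frac12$-Lipschitz, vanish at $v$ and sum to zero.

*Hiding.* Call $x$ *blind at $j$* if $|\langle v_j,x_j\rangle|<r\max\{|x_j|,r\}$. This is an open condition. If $x$ is independent of $v_j$, the spherical cap bound shows that the condition fails with probability at most $2e^{-n_0\gamma/2}$. Blindness at $k$ implies $|x-v|\ge1/2$.

Suppose that $x$ is blind at $j$, and let $y_j$ be the projection of $x_j$ onto the ball of radius $r$. Then $y_j\in Q_j$, and $\langle x_j-y_j,z-y_j\rangle\le0$ for all $z\in Q_j\cup\{v_j\}$. So if $x$ is blind at all blocks of a link, its distance to that link equals its distance to the corresponding product of balls.

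Give $h_0$ and $h_1$ to $\lfloor m/2\rfloor$ clients each, and give the zero function to any remaining client. Consider a *truncated run*, in which round $t\le k-1$ is answered with all links $j\ge t$ replaced by products of balls.

In round $t$ of this run, a client of parity $t-1$ has seen only information depending on $v_1,\dots,v_t$. A client of parity $t$ has seen only information depending on $v_1,\dots,v_{t-1}$. Each query is therefore independent of $v_k$ and of all vectors in that client's replaced links. An output after round $k-1$ is also independent of $v_k$.

By a union bound, all the corresponding blindness conditions hold except with probability

$$4mKk^2e^{-n_0\gamma/2}\le\frac1{2S}.$$

When they hold, the true and truncated runs coincide. An output $\hat x$ after $k-1$ rounds then satisfies $h_0(\hat x)+h_1(\hat x)\ge\sigma$, by (A13).

*Nesting.* Let $f_c^{(1)}=h_c$ and $\theta=\sigma/(32\sqrt k)$. Given an independent copy $(\tilde f_0,\tilde f_1)$ of level $s$, define

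$$f_c^{(s+1)}(x)=\max\Big\{h_c(x),\ \lambda_c(x)+\frac\sigma8+\frac{\sigma\theta}2\,\tilde f_c\Big(\frac{x-v}\theta\Big)\Big\}.$$

We verify three properties by induction:

- each $f_c^{(s)}$ is convex and 1-Lipschitz;
- $0\le f_c^{(s)}(x)\le|x|+2\sqrt k$;
- $f_0^{(s)}+f_1^{(s)}$ has a global minimizer of norm at most $2\sqrt k$.

The first is immediate. The second branch of the maximum is at most $\lambda_c(x)+\frac\sigma4+\frac\sigma2|x-v|$, which gives the second property. Together with (A13), this bound also shows that $f_c^{(s+1)}=h_c$ wherever $|x-v|\ge1/2$.

For the third property, let $\tilde z$ be the minimizer at level $s$, and put $z=v+\theta\tilde z$. At $z$, the first branch is at most $\sigma/16$ and the second is at least $\sigma/16$. Since $\lambda_0+\lambda_1=0$, the point $z$ minimizes the new sum, and $|z|\le2\sqrt k$. The same comparison shows that the error of the new sum at any $x$ is at least $\sigma\theta/2$ times the error of the old sum at $(x-v)/\theta$.

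Given an algorithm for level $s+1$, we obtain one for level $s$ as follows. Draw $v$ and simulate the first $k-1$ rounds by the truncated run, which makes no query to $\tilde f_0$ or $\tilde f_1$. Answer each later query using one query to the corresponding $\tilde f_c$. This simulation agrees with the true run except with probability $1/(2S)$.

By induction, after $(k-1)S$ rounds on level $S$, the error of the sum is at least

$$(\sigma\theta/2)^S=(2^{18}k^{7/2})^{-S}$$

with probability at least $1/2$.

Finally, replace each function $f$ by $f(2\sqrt k\,x)/(2\sqrt k)$, so that a minimizer lies in the unit ball. Since $\lfloor m/2\rfloor/m\ge1/3$ and $2\le k\le\sqrt d$, the error of the clients' average is at least

$$\frac{(2^{18}k^{7/2})^{-S}}{6\sqrt k}>3k^{-27S}\ge3d^{-15S}\ge3\sqrt\epsilon.$$

By (A12), the gap exceeds $\epsilon$ with probability at least $1/2$. Some fixed instance therefore contradicts the assumed success probability. $\square$
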